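\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Group Strategyproof Allocation of Many Goods\\
is Asymptotically Serial under Regular Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{constrained serial dictatorship} (CSD), agents choose one after the other, each taking a prescribed number of goods. Bouveret, Gilbert, Lang and M\'erou\'e showed how to find the best CSD for a prior on preferences. Could a different kind of mechanism do better? We answer this question for weakly group strategyproof mechanisms, in which no coalition can make all its members strictly better off by lying. We consider a fixed number of additive agents, a growing number of goods, and a regular prior: roughly, values are smoothly distributed and nearly independent across goods. We prove that, in the limit, every such deterministic mechanism orders the agents so that what an agent receives is statistically unrelated to the preferences of later agents, given her own and those of earlier agents. We assume neither neutrality, nonbossiness nor efficiency, and we allow bounded payments. Under impartial culture with smooth, strictly decreasing scores, the best CSD is therefore asymptotically optimal in this whole class for expected ex post utilitarian, egalitarian or Nash welfare. With quotas set by blocks of goods, this extends to suitably scaled Plackett--Luce and Mallows models. For regular i.i.d.\ values, the worst-case fraction of welfare that can be retained is exactly the prophet inequality constant, which tends to $0.745$, with or without money.
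\end{abstract}

\section{Introduction}

Whoever distributes indivisible goods wants high welfare, a decent share for everybody, and honest reports. A \emph{constrained serial dictatorship} (CSD) secures honesty in a simple way: the agents come once each, in a fixed order, and each takes a prescribed number of the remaining goods. Bouveret, Gilbert, Lang and M\'erou\'e \cite{BGLM} showed how to choose these numbers so as to maximize utilitarian, egalitarian or Nash welfare under a prior. This leaves a basic question open: \emph{is the best CSD also the best mechanism that cannot be manipulated?}

The usual reason for looking no further is that CSDs are the only strategyproof mechanisms that are neutral and nonbossy. But neutrality is not an incentive property, and dropping it helps. Let Ann and Bob rank a large number $m$ of goods independently and uniformly at random, and value them by Borda scores divided by $m^2$. In the fairest CSD, Ann takes $38.2\%$ of the goods and both agents obtain about $0.309$. Now split the goods into two equal piles. Ann takes her favourite half of the first pile, Bob takes his favourite half of the second, and each receives what the other has left. This is strategyproof and nonbossy, and both obtain about $0.3125$.

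The second mechanism has a weakness that no CSD has. Ann can leave Bob a good that he loves, taking instead one that she likes almost as much, and Bob can return the favour in the other pile. Both gain, with no side payment and no exchange afterwards. A mechanism in which no coalition can make all its members strictly better off is called \emph{weakly group strategyproof} (GSP).

We show that, with many goods, every attempt to improve on serial dictatorship has this weakness. Our results concern a fixed number $n$ of additive agents as $m\to\infty$. Mechanisms may be cardinal, may discard goods, and may use payments that are bounded per good. Priors must be \emph{regular} (Definition~\ref{def:reg}), which rules out atoms and gaps in the distribution of values.
\begin{itemize}
\item Every limit of deterministic GSP mechanisms is \emph{serial}: the agents can be ordered so that the share of goods of a given type that an agent receives does not depend on how later agents value them (Theorem~\ref{thm:serial}). The agents' values may be correlated.
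\item If agents are independent, then with high probability some CSD is nearly as good for all agents at once (Theorem~\ref{thm:dom}). Goods that differ a priori need separate quotas. Under impartial culture they do not, and the CSDs computed in \cite{BGLM} are asymptotically optimal among all GSP mechanisms for expected ex post welfare (Corollary~\ref{cor:opt}).
\item The fraction of utilitarian welfare that can be guaranteed tends to the prophet constant for i.i.d.\ values (Corollary~\ref{cor:prophet}). For lotteries over GSP auctions without a prior, it tends to the secretary constant (Corollary~\ref{cor:sec}). For large $n$ these are about $0.745$ and $1/e$.
\end{itemize}

The proof does not classify mechanisms. It rests on a classical envelope principle: a small lie has a second-order cost for the liar, and may have a first-order effect on others. Agents who influence each other in a cycle should therefore be able to trade favours. The difficulty is that a mechanism can be wildly discontinuous, and can punish reports that look coordinated. We overcome it by building lies from flows that preserve the prior, and repairing them by concentration of measure.

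We review earlier work in Section~\ref{sec:rel} and set up the model in Section~\ref{sec:model}. Section~\ref{sec:order} proves that limits are serial, and Section~\ref{sec:csd} draws the consequences for welfare. Section~\ref{sec:num} works out the case of Borda scores.

\section{Related work}\label{sec:rel}

\paragraph{Characterizations of serial dictatorships}
Strategyproofness, nonbossiness and neutrality force a serial dictatorship in house allocation \cite{Sve}. With several goods per agent they force a CSD. P\'apai \cite{Pap} proved this assuming efficiency, and Babaioff and Manaker Morag \cite{BM} without it. Amanatidis et al.\ \cite{ABCM} dispense with neutrality for two additive agents who must share all the goods. Satterthwaite and Sonnenschein \cite{SS} showed that smooth, nonbossy, strategyproof mechanisms for divisible goods are locally serial. We borrow their plan of proving that a relation of influence between agents is acyclic, although our mechanisms have no smoothness.

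\paragraph{Expected welfare of picking sequences}
Comparing picking sequences through a scoring vector and a prior goes back to Bouveret and Lang \cite{BL}. Besides \cite{BGLM}, the closest work is that of Halpern, Psomas and Zhang \cite{HPZ}. They found that CSDs on many goods behave like threshold stopping rules, and hence retain about $0.745$ of the optimal welfare under i.i.d.\ values. This correspondence, and thus the positive half of Corollary~\ref{cor:prophet}, is theirs. Their upper bound needs only individual strategyproofness, but it relies on \cite{ABCM} and is confined to two agents, complete allocations and no money. Ours holds for every $n$, every regular prior and each agent separately. Stopping rules with fairness objectives are studied in \cite{DFM,HMP}. If Bayesian incentive compatibility suffices, the loss vanishes as $m$ grows \cite{JS,HPZ}.

\paragraph{Coalitions and obvious strategyproofness}
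Individual and group strategyproofness coincide for many classical rules \cite{BBM}, but the example above separates them in our setting. Immunity to coalitions that use side payments is known to be very restrictive \cite{Sch,GH}; it is a much stronger requirement than ours. Every obviously strategyproof mechanism is GSP \cite{Li}. For lotteries over obviously strategyproof auctions with additive bidders, Ron and Schoepflin \cite{RS} place the best welfare guarantee between $1/4$ and $7/8$.

\section{Preliminaries: the model}\label{sec:model}

The agents are $[n]=\{1,\dots,n\}$ and the goods are $[m]$. All limits are taken as $m\to\infty$ with $n$ fixed. Quantities are measured per good: for $c\in\mathbb{R}^m$ and $A\subseteq[m]$, we put
\[
\|c\|=\frac1m\sum_{j}|c_j|,\qquad \ip{c}{A}=\frac1m\sum_{j\in A}c_j .
\]

We describe priors through signals. A \emph{profile} is a matrix $Z\in[0,1]^{n\times m}$. Row $Z_i$ is private to agent $i$, and determines her additive valuation $v_i(Z_i)\in[0,1]^m$ through a Borel map. The \emph{type} of good $j$ is
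\[
Z^j=(j/m,Z_{1j},\dots,Z_{nj})\in Q=[0,1]^{n+1}.
\]
Points of $Q$ are written $z=(z_0,z_1,\dots,z_n)$, and $\partial_i$ is the derivative in $z_i$. For a function $h$ on $Q$, $h(Z)$ is the vector $(h(Z^j))_{j\in[m]}$. Under the prior $\P$, the columns of $Z$ are independent and column $j$ has density $\rho(j/m,\cdot)$, where $\rho$ is a fixed smooth positive function on $Q$. We say that \emph{agents are independent} if $\rho\equiv1$.

\begin{definition}\label{def:reg}
The prior is \textbf{regular} if for each $i$ there is a continuous $\varphi_i:Q\to[0,1]$, depending only on $(z_0,z_i)$, such that $\varphi_i$ is $C^2$ with $\partial_i\varphi_i>0$ in the interior of $Q$, and
\[
\|v_i(Z_i)-\varphi_i(Z)\|\to0\quad\text{in probability.}
\]
It is \textbf{homogeneous} if moreover agents are independent and no $\varphi_i$ depends on $z_0$.
\end{definition}

A \emph{score function} is a continuous $\sigma:[0,1]\to[0,1]$ that is $C^2$ with $\sigma'>0$ on $(0,1)$. I.i.d.\ values with quantile function $\sigma$ form a homogeneous prior: take $v_i(Z_i)_j=\sigma(Z_{ij})$. The ranking models of \cite{BGLM} are covered in the following scalings. The proof is in Appendix~\ref{app:model}.

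\begin{proposition}\label{prop:models}
Let $\sigma$ be a score function. Let agents draw their rankings independently and value the good of rank $r$ at $\sigma(\frac{m-r+1}{m})$. The following are regular priors with independent agents:
\begin{enumerate}
\item[(a)] impartial culture, which is homogeneous with $\varphi_i(z)=\sigma(z_i)$;
\item[(b)] the Plackett--Luce model with weights $\nu(j/m)$, for a smooth positive $\nu$ on $[0,1]$;
\item[(c)] the Mallows model with dispersion $e^{-\beta/m}$, for a fixed $\beta>0$.
\end{enumerate}
\end{proposition}

A \emph{mechanism} is a Borel map from reported profiles $Z$ to disjoint bundles $A_i(Z)$ and payments $p_i(Z)\in[-\bar p,\bar p]$, where $\bar p$ is fixed throughout. Mechanisms that ask for rankings or valuations are special cases. If agent $i$ has true row $Y_i$ and $Z$ is reported, her utility is
\[
u_i(Y_i;Z)=\ip{v_i(Y_i)}{A_i(Z)}-p_i(Z).
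\]
We write $u_i(Z)=u_i(Z_i;Z)$. Welfare is computed from the values $V_i=\ip{v_i(Z_i)}{A_i(Z)}$.

\begin{definition}
A mechanism is \textbf{GSP} if there is no nonempty $C\subseteq[n]$ with profiles $Y,Z$, equal outside the rows in $C$, such that $u_i(Y_i;Z)>u_i(Y)$ for all $i\in C$.
\end{definition}

For $b\ge1$ and $q\in[b]$, block $q$ consists of the goods with $j/m\in(\frac{q-1}b,\frac qb]$. In a \emph{$b$-block CSD}, the agents come once each in a fixed order. Each takes a prescribed number of her favourite remaining goods from every block, with ties broken by index, and nobody pays. The case $b=1$ is an ordinary CSD. A block CSD is GSP, since the earliest member of a coalition cannot change the goods available to her. We write $EU_i^K$ for the expected value of agent $i$ under the block CSD $K$.

Finally we define limits of mechanisms. The \emph{summary} of a mechanism at $Z$ is
\[
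S(Z)=(\mu_i^Z,p_i(Z))_{i\in[n]},
\]
where $\mu_i^Z$ puts mass $1/m$ on $Z^j$ for each $j\in A_i(Z)$. Give the measures of mass at most $1$ on $Q$ the weak topology. Summaries then lie in a compact metrizable space that does not depend on $m$. Given mechanisms for infinitely many $m$, a point of this space is a \emph{limit point} if each of its neighbourhoods $N$ satisfies $\limsup_m\P(S(Z)\in N)>0$.

\begin{observation}\label{obs}
(a) If an open set $O$ contains all limit points, then $\P(S(Z)\in O)\to1$.
(b) At a limit point $(\mu_i,p_i)_i$, we have $d\mu_i=x_i\rho\,dz$ for functions $x_i\ge0$ with $\sum_ix_i\le1$.
\end{observation}

For (a), cover the compact complement of $O$ by finitely many neighbourhoods of vanishing probability. For (b), the law of large numbers gives $\sum_i\int h\,d\mu_i\le\int h\rho\,dz$ for every continuous $h\ge0$.

We call $x=(x_1,\dots,x_n)$ a \emph{limit rule}. The number $x_i(z)$ is the share of the goods of type $z$ that goes to agent $i$. There may be several limit rules, since a mechanism may behave differently on different sets of profiles.

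\section{Finding the hidden order}\label{sec:order}

\begin{definition}
A rule $x$ is \textbf{serial} if the agents can be ordered so that each $x_i$ is, almost everywhere, a function of $z_0$, $z_i$ and the signals of the agents before $i$.
\end{definition}

\begin{theorem}\label{thm:serial}
For fixed $n$ and a regular prior, every limit rule of a sequence of GSP mechanisms with payments bounded by $\bar p$ is serial.
\end{theorem}

We need three lemmas. The first is standard concentration of measure.\footnote{Sets defined below through suprema over reports are universally measurable. Whenever we use a set of probability bounded away from $0$, we pass to a compact subset with the same property. Its sections and projections are compact, and nearest points in Hamming distance can be selected in a Borel way.}

\begin{lemma}\label{lem:conc}
Let $X$ have $m$ independent coordinates.
(a) If changing one coordinate changes $h$ by at most $L/m$, then $\operatorname{Var}h(X)\le L^2/m$.
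(b) If $\P(X\in G)\ge\eta$, then with probability at least $1-1/(\eps\sqrt{\eta m})$, $X$ differs from some point of $G$ in at most $\eps m$ coordinates.
\end{lemma}

\begin{proof}
Part (a) follows from the Efron--Stein inequality \cite{BLM}. For (b), let $D$ be the Hamming distance to $G$ divided by $m$. As $D$ vanishes on $G$, we have $\eta(\E D)^2\le\operatorname{Var}D\le1/m$. Apply Markov's inequality.
\end{proof}

For the rest of this section, fix a limit point $(\mu_i,p_i)_i$ with rule $x$, and put $\bar u_i=\int\varphi_i\,d\mu_i-p_i$.

\paragraph{Flows that preserve the prior}
For a nonempty $C\subseteq[n]$, a \emph{$C$-field} is a smooth vector field $F=(F_0,\dots,F_n)$, compactly supported in the interior of $Q$, with $F_l=0$ for $l\notin C$ and $\operatorname{div}(\rho F)=0$. Let $T_t$ be its flow, applied to profiles column by column.

Write $\P_R$ for the prior conditioned on the rows outside $C$ being $R$. Under $\P_R$ the columns are still independent. The flow fixes $z_0$ and the coordinates outside $C$, so by Liouville's theorem it preserves $\P_R$. Define
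\[
d_i=F_i\,\partial_i\varphi_i,\qquad \gamma_i=\gamma_i(F)=\int d_i\,d\mu_i .
\]
The function $d_i$ is continuous on $Q$. Since the support of $F$ is compact, there is $L\ge1$ such that, for all $i$, $z$ and $t$,
\begin{equation}\label{eq:taylor}
|d_i(z)|\le L,\qquad |\varphi_i(T_tz)-\varphi_i(z)-t\,d_i(z)|\le Lt^2 .
\end{equation}
In particular $|\gamma_i|\le L$. Call $Z$ \emph{$\eps$-typical} if, for all $i$,
\[
\|v_i(Z_i)-\varphi_i(Z)\|\le\eps,\qquad |u_i(Z)-\bar u_i|\le\eps,\qquad |\ip{d_i(Z)}{A_i(Z)}-\gamma_i|\le\eps .
\]
Both $\ip{\varphi_i(Z)}{A_i(Z)}-p_i(Z)$ and $\ip{d_i(Z)}{A_i(Z)}$ are continuous functions of $S(Z)$. By regularity and the definition of a limit point, $\limsup_m\P(Z\text{ is $\eps$-typical})>0$ for every $\eps>0$.

In our first manipulation, the coalition moves from one typical profile to another.

\begin{lemma}\label{lem:rot}
No $C$-field has $\gamma_i>0$ for all $i\in C$.
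\end{lemma}

\begin{proof}
Suppose $\gamma=\min_{i\in C}\gamma_i>0$. Let $\delta=\gamma/(2L)\le1$ and $0<\eps<\delta\gamma/12$, and let $G$ be the set of $\eps$-typical profiles. For some $\eta>0$ and arbitrarily large $m$ we have $\P(G)\ge\eta$, and hence $\P_R(G)\ge\eta$ for some $R$. We consider only profiles with these rows $R$.

If $Z$ has law $\P_R$, so does $T_\delta Z$. By Lemma~\ref{lem:conc}(b), for large $m$ there are $Z,Y\in G$ such that $Y$ and $T_\delta Z$ differ in at most $\eps m$ columns. By typicality and \eqref{eq:taylor},
\[
\|v_i(Y_i)-v_i(Z_i)-\delta d_i(Z)\|\le3\eps+L\delta^2 .
\]
Therefore, for every $i\in C$,
\[
u_i(Y_i;Z)\ge u_i(Z)+\delta(\gamma-\eps)-3\eps-L\delta^2
\ge\bar u_i+\frac{\delta\gamma}2-5\eps>\bar u_i+\eps\ge u_i(Y).
\]
At the true profile $Y$, every member of $C$ gains if $Z$ is reported. This is a contradiction.
\end{proof}

When two agents compete for the same goods, a flow may help one and hurt the other. In our second manipulation they follow it in opposite directions. Their joint report is then atypical, and the limit point says nothing about its outcome. However, the options open to each agent depend only on the other reports, and these still look typical.

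\begin{lemma}\label{lem:pair}
No $\{i,k\}$-field has $\gamma_i>0>\gamma_k$.
\end{lemma}

\begin{proof}
Suppose $\gamma=\min(\gamma_i,-\gamma_k)>0$. Choose an integer $N\ge8L/\gamma$, put
\[
\Delta=\Big\{\frac{3^{-r}\gamma}{68L}:0\le r<N\Big\},
\]
and choose $\eps>0$ with $27L\eps<\frac\gamma4\min\Delta$.

\emph{Step 1: the value of a menu.} For $l\in\{i,k\}$ and $c\in\mathbb{R}^m$, let
\[
M_l(c\mid Z_{-l})=\sup_{Z'_l}\big[\ip{c}{A_l(Z'_l,Z_{-l})}-p_l(Z'_l,Z_{-l})\big].
\]
This is convex and $1$-Lipschitz in $c$. Individual strategyproofness gives $u_l(Z)=M_l(v_l(Z_l)\mid Z_{-l})$ at every profile. Put
\begin{gather*}
c_i(t,Z)=\varphi_i(Z)+t\,d_i(Z),\qquad c_k(t,Z)=\varphi_k(Z)-t\,d_k(Z),\\
H_l(t,Z)=M_l(c_l(t,Z)\mid Z_{-l}),\qquad h_l(t,Z_{-l})=\E[H_l(t,Z)\mid Z_{-l}].
\end{gather*}
As $\rho$ is positive, $h_l$ is defined for every $Z_{-l}$. It is convex and $L$-Lipschitz in $t$.

Let $t\in[0,1]$. Changing one column of $Z$ changes one entry of $c_l(t,Z)$, by at most $3L$. Given $Z_{-l}$, the entries of $Z_l$ are independent. By Lemma~\ref{lem:conc}(a), for every $Z_{-l}$,
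\begin{equation}\label{eq:menu}
\P\big(|H_l(t,Z)-h_l(t,Z_{-l})|>\eps\ \big|\ Z_{-l}\big)\le\frac{9L^2}{\eps^2m}.
\end{equation}
If $Z$ is $\eps$-typical, the outcome at $Z$ itself shows that $H_l(t,Z)\ge\bar u_l+t\gamma-3\eps$.

\emph{Step 2: a scale at which neither menu bends much.} Fix $Z$, and let $h_l'$ be the right derivative of $h_l(\cdot,Z_{-l})$. The nonnegative numbers $h_l'(3\delta)-h_l'(\delta)$, summed over $\delta\in\Delta$ and both agents, telescope to at most $4L$. So for some $\delta\in\Delta$, both are at most $\gamma/2$. For this $\delta$, convexity gives
\[
2h_l(2\delta)-h_l(3\delta)\ge h_l(\delta)-\delta\gamma/2 .
\]
If $Z$ is $\eps$-typical and $|H_l-h_l|\le\eps$ on $\Delta$ for both agents, it follows that
\begin{equation}\label{eq:scale}
2h_l(2\delta,Z_{-l})-h_l(3\delta,Z_{-l})\ge\bar u_l+\frac{\delta\gamma}2-4\eps\qquad(l=i,k).
\end{equation}
By \eqref{eq:menu} and the finiteness of $\Delta$, there are one $\delta\in\Delta$ and $\eta>0$ with the following property. For arbitrarily large $m$, the set $G$ of $\eps$-typical profiles satisfying \eqref{eq:scale} has probability at least $\eta$.

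Fix rows $R$ for the other agents with $\P_R(G)\ge\eta$, and keep in $G$ only the profiles with these rows. Let $G_i$ and $G_k$ be the projections of $G$ on rows $i$ and $k$. Inequality \eqref{eq:scale} for agent $i$ does not involve row $i$, so it holds at $(Z_k,R)$ for every $Z_k\in G_k$. Likewise, $\|v_i(Z_i)-\varphi_i(Z)\|\le\eps$ involves only row $i$, so it holds for every $Z_i\in G_i$. The same is true with $i$ and $k$ exchanged.

\emph{Step 3: the joint lie.} Draw $Y$ from $\P_R$, and put $X=T_{-\delta}Y$ and $\tilde X=T_\delta Y$. Both have law $\P_R$. By Lemma~\ref{lem:conc}(b), with probability $1-o(1)$ we can choose
\begin{itemize}
\item $Y'\in G$ differing from $Y$ in at most $\eps m$ columns;
\item $W_i\in G_i$ differing from $\tilde X_i$ in at most $\eps m$ entries, as a function of $\tilde X_i$ alone;
\item $W_k\in G_k$ differing from $X_k$ in at most $\eps m$ entries, as a function of $X_k$ alone.
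\end{itemize}
The true profile will be $Y'$, and the report will be $W=(W_i,W_k,R)$.

Write $c(t)=c_i(t,X)$ and $M(\cdot)=M_i(\cdot\mid W_k,R)$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:transfer}
|M(c(t))-h_i(t,(W_k,R))|\le4L\eps\qquad(t=2\delta,3\delta).
\end{equation}
Condition on $X_k$, which fixes $W_k$. Form $X'$ from $X$ by replacing row $k$ with $W_k$, and by redrawing entry $i$ from its conditional density in each column that has changed. Row $i$ of $X'$ then has exactly the conditional law given $(W_k,R)$, so \eqref{eq:menu} applies to $X'$. Since $\|c(t)-c_i(t,X')\|\le3L\eps$, the claim follows.

The analogous claim holds for agent $k$, with $\tilde X$ in place of $X$. For large $m$, fix a realization in which all three choices exist and both claims hold.

\emph{Step 4: both agents gain.} We have $Y=T_\delta X$ and $\tilde X=T_{2\delta}X$. By \eqref{eq:taylor},
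\[
\|v_i(Y'_i)-c(\delta)\|\le2\eps+L\delta^2,\qquad
\|v_i(W_i)-c(2\delta)\|\le2\eps+4L\delta^2 .
\]
Let $(A,p)$ be the outcome of agent $i$ at $W$. It attains $M(v_i(W_i))$, so
\[
\ip{c(2\delta)}{A}-p\ge M(c(2\delta))-4\eps-8L\delta^2,\qquad
\ip{c(3\delta)}{A}-p\le M(c(3\delta)).
\]
Now $c(\delta)=2c(2\delta)-c(3\delta)$. Using \eqref{eq:transfer}, \eqref{eq:scale} and $17L\delta^2\le\delta\gamma/4$, we obtain
\begin{align*}
u_i(Y'_i;W)&\ge2M(c(2\delta))-M(c(3\delta))-10\eps-17L\delta^2\\
&\ge\bar u_i+\frac{\delta\gamma}{4}-26L\eps\ >\ \bar u_i+\eps\ \ge\ u_i(Y').
\end{align*}
For agent $k$ we have $Y=T_{-\delta}\tilde X$ and $X=T_{-2\delta}\tilde X$. The same computation with $c_k(t,\tilde X)$ gives $u_k(Y'_k;W)>u_k(Y')$. This contradicts GSP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:serial}]
For agents $i\ne k$ and a smooth $\psi$ compactly supported in the interior of $Q$, let
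\[
I_{ik}(\psi)=\int x_i\,\partial_i\varphi_i\,\partial_k\psi\,dz .
\]
Draw an arc $k\to i$ if the linear functional $I_{ik}$ is not zero. If there is no such arc, then $x_i\partial_i\varphi_i$ has distributional derivative $0$ in $z_k$. Since $\partial_i\varphi_i$ is positive and does not involve $z_k$, $x_i$ is then almost everywhere equal to its average over $z_k$. These averaging operators commute. It therefore suffices to show that the digraph is acyclic, and to take a topological order.

Let $F^{ik\psi}$ be the field with $F_i=\partial_k\psi/\rho$, $F_k=-\partial_i\psi/\rho$ and all other components zero. It is an $\{i,k\}$-field, and
\[
\gamma_i=I_{ik}(\psi),\qquad\gamma_k=-I_{ki}(\psi),\qquad\gamma_l=0\quad(l\ne i,k).
\]

Suppose both $k\to i$ and $i\to k$. A vector space is not the union of two proper subspaces, so some $\psi$ makes $\gamma_i$ and $\gamma_k$ both nonzero. Choose its sign so that $\gamma_i>0$. Then $\gamma_k>0$ contradicts Lemma~\ref{lem:rot}, and $\gamma_k<0$ contradicts Lemma~\ref{lem:pair}.

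Now suppose there is a longer simple cycle, with vertex set $C$. For each of its arcs $k\to i$, choose $\psi$ with $I_{ik}(\psi)>0$. The reverse arc is absent, so $F^{ik\psi}$ has $\gamma_i>0$ and $\gamma_l=0$ for all $l\ne i$. The sum of these fields is a $C$-field with $\gamma_i>0$ for all $i\in C$, contradicting Lemma~\ref{lem:rot}.
\end{proof}

\section{Comparing a mechanism with the best CSD}\label{sec:csd}

We now show that, for independent agents, a serial rule is never better than picking with quotas. Let $\omega_b$ be the largest change in any $\varphi_i$ when $z_0$ moves by at most $1/b$. Then $\omega_b\to0$ as $b\to\infty$, and $\omega_1=0$ for a homogeneous prior.

\begin{theorem}\label{thm:dom}
Fix $n$, $\bar p$ and a regular prior with independent agents. Let $\eps>0$ and $\omega_b\le\eps/4$; for a homogeneous prior one may take $b=1$. For all large $m$ and every GSP mechanism, with probability at least $1-\eps$ there is a $b$-block CSD $K$, which may depend on the profile, such that
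\[
V_i\le EU_i^K+\eps\qquad\text{for all }i\in[n].
\]
\end{theorem}

The proof uses the following form of the correspondence between quotas and thresholds found in \cite{HPZ}. Let $\varphi_{iq}(t)$ be the value of $\varphi_i$ at $z_0=q/b$ and $z_i=t$, and let
\[
e_{iq}(\kappa,r)=\min_{\theta\in[0,1]}\Big[\kappa\theta+r\int_0^1(\varphi_{iq}(t)-\theta)^+dt\Big].
\]

\begin{lemma}\label{lem:csd}
Let the prior be regular with independent agents, and fix $b$. Suppose that in a $b$-block CSD, agent $i$ takes $\kappa_{iq}m$ of the $r_{iq}m$ goods left in block $q$. Then, uniformly over such CSDs,
\[
\E\Big|V_i-\sum_qe_{iq}(\kappa_{iq},r_{iq})\Big|\le\omega_b+o(1).
\]
\end{lemma}

\begin{proof}
Replacing her value for each good $j$ of block $q$ by $\varphi_{iq}(Z_{ij})$ changes her best total by at most $\omega_b+\|v_i(Z_i)-\varphi_i(Z)\|$. The sum of the $k$ largest among numbers $c_j\in[0,1]$ is
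\[
\min_{\theta\in[0,1]}\Big[k\theta+\sum_j(c_j-\theta)^+\Big].
\]
The set of goods left in block $q$ depends only on earlier rows, so it is independent of $Z_i$. Summing over this set, $\frac1m\sum_j(\varphi_{iq}(Z_{ij})-\theta)^+$ has mean $r_{iq}\int(\varphi_{iq}-\theta)^+$ and variance at most $1/m$. It is $1$-Lipschitz in $\theta$, so a finite grid makes the approximation uniform in $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Consider an order of the agents and reals $\kappa_{iq}\ge0$ with $\sum_i\kappa_{iq}\le1/b$ for each $q$. Put
\[
r_{iq}=\frac1b-\sum_{l\text{ before }i}\kappa_{lq},\qquad w_i=\sum_qe_{iq}(\kappa_{iq},r_{iq}),
\]
and let $\mathcal{W}$ be the set of vectors $w$ obtained in this way. The functions $e_{iq}$ are Lipschitz, so quotas can be rounded to integers. By Lemma~\ref{lem:csd}, for large $m$ every $w\in\mathcal{W}$ has a $b$-block CSD $K$ with $|EU_i^K-w_i|\le\eps/3$ for all $i$.

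Let $x$ be a serial rule. Let $Q_q$ be the part of $Q$ where $z_0\in(\frac{q-1}b,\frac qb]$. Take the order of $x$ and $\kappa_{iq}=\int_{Q_q}x_i$. For every $\theta$,
\begin{align*}
\int_{Q_q}\varphi_{iq}(z_i)\,x_i
&\le\kappa_{iq}\theta+\int_{Q_q}(\varphi_{iq}(z_i)-\theta)^+\Big(1-\sum_{l\text{ before }i}x_l\Big)\\
&=\kappa_{iq}\theta+r_{iq}\int_0^1(\varphi_{iq}(t)-\theta)^+dt,
\end{align*}
because the earlier $x_l$ do not depend on $z_i$. Hence some $w\in\mathcal{W}$ satisfies
\begin{equation}\label{eq:dom}
\int\varphi_ix_i\le w_i+\omega_b\qquad\text{for all }i.
\end{equation}

Suppose the theorem fails for infinitely many $m$, and take a counterexample for each. Let $O$ be the open set of summaries for which some $w\in\mathcal{W}$ has $\int\varphi_i\,d\mu_i<w_i+\eps/3$ for all $i$. By Theorem~\ref{thm:serial} and \eqref{eq:dom}, $O$ contains all limit points. By Observation~\ref{obs} and regularity, with probability tending to $1$ we have both $S(Z)\in O$ and $V_i\le\int\varphi_i\,d\mu_i^Z+\eps/3$ for all $i$. On this event the required $K$ exists, a contradiction.
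\end{proof}

Let $SW:[0,1]^n\to\mathbb{R}$ be continuous and non-decreasing, such as the sum, the minimum or the product.

\begin{corollary}\label{cor:opt}
Fix $n$, $\bar p$, $SW$, a regular prior with independent agents, and $\eps>0$. There is $b$, equal to $1$ if the prior is homogeneous, such that for all large $m$ and every lottery $f$ over GSP mechanisms:
\begin{enumerate}
\item[(a)] a $b$-block CSD $K^*$ maximizing $SW(EU^K)$ has expected ex post welfare $\E\,SW(V)$ at least that of $f$, minus $\eps$;
\item[(b)] some lottery over $b$-block CSDs gives every agent at least her expected value under $f$, minus $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:dom} with a small $\eps'$ to each mechanism in the lottery. By monotonicity and uniform continuity, $\E\,SW(V)\le SW(EU^{K^*})+\eps/2$ under $f$. Under $K^*$, Lemma~\ref{lem:csd} gives $\E|V_i-EU_i^{K^*}|\le\eps'/2+o(1)$, so $\E\,SW(V)\ge SW(EU^{K^*})-\eps/2$. This proves (a). For (b), use the law of the CSD $K$ of Theorem~\ref{thm:dom}, taking any $K$ on the exceptional event. Each agent loses at most $2\eps'$.
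\end{proof}

Under impartial culture, $K^*$ is the CSD that the dynamic program of \cite{BGLM} finds in polynomial time, for each of its three objectives.

We next measure the loss against the unconstrained optimum. For i.i.d.\ $\xi_1,\dots,\xi_n$, the optimal stopping value $\tau_n$ is given by $\tau_0=0$ and $\tau_{l+1}=\E\max(\xi_1,\tau_l)$. Let $\alpha_n$ be the infimum of $\tau_n/\E\max_i\xi_i$ over nonnegative distributions with finite positive mean. It is known that $\alpha_n\to0.745\ldots$ \cite{HK,Ker}.

\begin{corollary}\label{cor:prophet}
Fix $n$, and let the quantile function of $\xi_1$ be a score function $\sigma$. Let values be i.i.d.\ copies of $\xi_1$, or follow impartial culture with scores $\sigma$. The supremum of $\E\sum_iV_i$ over GSP mechanisms tends to $\tau_n$, both without money and with bounded payments. The infimum over $\sigma$ of the limiting ratio to the optimum is $\alpha_n$.
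\end{corollary}

\begin{proof}
A serial rule is a randomized stopping rule: on reaching $i$, stop with probability $x_i/(1-\sum_{l\text{ before }i}x_l)$. Its welfare is thus at most $\tau_n$, and Theorem~\ref{thm:serial} with Observation~\ref{obs} gives the upper bound. The optimal stopping rule is serial, so by \eqref{eq:dom} and Lemma~\ref{lem:csd} CSDs approach $\tau_n$.

The optimum tends to $\E\max_i\xi_i$. This quantity and $\tau_n$ scale linearly and are $n$-Lipschitz in the $L^1$ norm of the quantile function. Multiples of score functions are dense among nonnegative integrable quantile functions, which gives the last claim.
\end{proof}

Theorem~\ref{thm:serial} allows correlated agents, so it also constrains mechanisms that have no prior. Let $\pi_n$ be the optimal success probability in the classical secretary problem with $n$ candidates, so that $\pi_n\to1/e$. The following is proved in Appendix~\ref{app:sec}.

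\begin{corollary}\label{cor:sec}
Fix $n$, and consider lotteries over GSP mechanisms on all valuations in $[0,1]^m$, in which each payment lies between $0$ and the reported value received. The best fraction of the optimal utilitarian welfare that can be guaranteed in expectation on every profile tends to $\pi_n$ as $m\to\infty$.
\end{corollary}

\section{Numerical illustration}\label{sec:num}

Take impartial culture and Borda scores, so that $\sigma(t)=t$. The best utilitarian welfare satisfies $\tau_{l+1}=(1+\tau_l^2)/2$.

An agent who finds a fraction $r$ of the goods and leaves $r'$ obtains $(r^2-r'^2)/(2r)$. This is at least $w>0$ exactly when $r\ge w+\sqrt{w^2+r'^2}$. The best egalitarian welfare is therefore $1/t_n$, where $t_0=0$ and $t_{l+1}=1+\sqrt{1+t_l^2}$. By Corollary~\ref{cor:opt}, these are the limiting ex post optima over all GSP mechanisms.

\begin{center}
\begin{tabular}{c|cc|cc}
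& \multicolumn{2}{c|}{Utilitarian} & \multicolumn{2}{c}{Egalitarian}\\
$n$ & best GSP & unconstrained & best GSP & unconstrained\\ \hline
2 & 0.625 & 0.667 & 0.309 & 0.333\\
3 & 0.695 & 0.750 & 0.228 & 0.250\\
4 & 0.742 & 0.800 & 0.182 & 0.200\\
5 & 0.775 & 0.833 & 0.152 & 0.167
\end{tabular}
\end{center}

With five agents, the egalitarian optimum lets them take about $17$, $17$, $17$, $19$ and $30$ percent of the goods in turn.

\section{Discussion}

Four points delimit the results.

First, coalitions matter. The two-pile mechanism of the introduction shows that Corollary~\ref{cor:opt}(a) fails under individual strategyproofness, even with nonbossiness added.

Second, many goods are needed. For one good, the second-price auction is GSP and optimal. Our compactness argument gives no rate of convergence, and it does not let $n$ grow with $m$.

Third, some regularity is needed. Let Ann's and Bob's values be uniform on $\{0,\frac12,1\}$. Give Bob, for free, the goods that Ann values at $0$. Sell him, at price $\frac12$, those that she values at $\frac12$ and he values at $1$. Sell the rest to Ann at price $\frac12$. No lie by anyone can benefit Ann, and Bob cannot gain alone, so this is GSP. Its expected welfare is $13/18$, whereas $\tau_2=2/3$.

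Fourth, ex ante and ex post fairness differ. Randomizing the order can raise the least \emph{expected} value above that of every single CSD. This is why part (b) of Corollary~\ref{cor:opt} needs a lottery, while part (a) does not.

\section{Conclusion}

For a fixed number of additive agents and many goods, we have shown the following.
\begin{enumerate}
\item Under a regular prior, weak group strategyproofness forces a serial order in the limit, with no auxiliary axiom.
\item If agents are also independent, quotas achieve everything that this order permits. Cardinal reports and bounded payments add nothing asymptotically.
\item The utilitarian cost of resisting coalitions is the cost of deciding online.
\end{enumerate}
In the table, the last column is the worst-case fraction of utilitarian welfare, followed by its limit for large $n$.

\begin{center}
\begin{tabular}{l|l|c}
Prior & Asymptotically best GSP mechanism & Fraction\\ \hline
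Regular i.i.d.\ or impartial culture & CSD & $\alpha_n\to0.745$\\
Scaled Plackett--Luce or Mallows & block CSD, up to any $\eps$ & not determined\\
None (lotteries and money allowed) & prices set from a sample of agents & $\pi_n\to1/e$
\end{tabular}
\end{center}

\appendix

\section{Omitted Proofs of Section 3}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Signals are independent and uniform. Part (a) is the case $\nu\equiv1$ of (b).

For (b), agent $i$ ranks the goods by decreasing $Z_{ij}^{1/\nu(j/m)}$. The negative logarithms of these numbers are exponential with rates $\nu(j/m)$, so the ranking is Plackett--Luce. The empirical distribution function of the numbers converges in probability to $\Gamma(y)=\int_0^1y^{\nu(t)}dt$. The convergence holds pointwise by Chebyshev's inequality, and uniformly because the functions are monotone and $\Gamma$ is continuous. At the good of rank $r$, the empirical distribution function equals $(m-r+1)/m$. So we may take
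\[
\varphi_i(z)=\sigma\big(\Gamma(z_i^{1/\nu(z_0)})\big),
\]
which has the required smoothness and monotonicity.

For (c), number the goods along the central ranking. A Mallows ranking is obtained by inserting goods $j=1,\dots,m$ in turn, independently, at a position $\ell\in[j]$ drawn with probability proportional to $e^{\beta\ell/m}$ \cite{DPR}. Put
\[
B(t,y)=\frac{e^{\beta y}-1}{e^{\beta t}-1}.
\]
The insertion position is at most $\ell$ with probability $B(j/m,\ell/m)$. We may therefore insert $j$ at $\max(1,\lceil my_0\rceil)$, where $B(j/m,y_0)=1-Z_{ij}$.

At each later step $j'$, the position $\ell$ of good $j$ increases by one with probability $B(j'/m,\ell/m)$. For $\eps>0$, the function $B$ is Lipschitz on $[\eps,1]\times[0,1]$. Apply Doob's maximal inequality to the martingale part of the position, and then Gronwall's inequality. Uniformly in $j\ge\eps m$, the final position divided by $m$ is within $O_\eps(m^{-1/2})$ of $y(1)$ in mean, where $y'=B(t,y)$ and $y(j/m)=y_0$.

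The ratio $(1-e^{-\beta y})/(1-e^{-\beta t})$ is constant along solutions. With $z_0=j/m$ and $z_i=Z_{ij}$, its initial value is
\[
\lambda(z)=\frac{(1-z_i)e^{\beta z_0}}{1+(1-z_i)(e^{\beta z_0}-1)} .
\]
Letting $\eps\to0$, we may take
\[
\varphi_i(z)=\sigma\Big(1+\frac1\beta\ln\big(1-(1-e^{-\beta})\lambda(z)\big)\Big).
\]
The function $\lambda$ is smooth and decreases from $1$ to $0$ in $z_i$ with negative derivative, so $\varphi_i$ is as required.
\end{proof}

\section{Omitted Proofs of Section 5}\label{app:sec}

\begin{proof}[Proof of Corollary~\ref{cor:sec}]
The lower bound is the standard sampling mechanism. Order the agents uniformly at random, and give nothing to the first $r$, where $r$ is the optimal secretary cutoff. Price each good at the highest value reported for it in this sample. Each later agent in turn buys the remaining goods on which she beats the whole sample, with ties broken by agent index. For each order, the earliest member of a coalition cannot gain. Each good goes to its highest bidder with probability at least $\pi_n$.

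For the upper bound we use the following known fact \cite{Fer,Gne}. For every $\eps>0$ there is an exchangeable random vector of $n$ almost surely distinct reals on which no stopping rule, randomized or not, selects the largest with probability above $\pi_n+\eps$.

Map these reals increasingly into $(\frac14,\frac34)$. Add i.i.d.\ noise with a smooth density, supported so close to $0$ that the values stay in $[0,1]$ and the position of the largest changes with probability at most $\eps$. Then mix with the uniform law on $[0,1]^n$, with weight $\eps$. A rule that sees noisy data is a randomized rule for the original data. We thus obtain a smooth, positive, symmetric density $\rho_0$ under which no stopping rule, in any order, succeeds with probability above $\pi_n+3\eps$.

Let values be exactly $\varphi_i(z)=e^{N(z_i-1)}$, and let $\rho=c\rho_0/\sum_l\varphi_l$, where $c$ normalizes. This prior is regular. As $N\to\infty$, $\varphi_i/\sum_l\varphi_l$ tends almost everywhere to the indicator that $z_i$ is largest. By dominated convergence we can fix $N$ such that
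\[
\int\max_i\varphi_i\;\rho\ge c(1-\eps)
\qquad\text{and}\qquad
\sum_i\int\varphi_ix_i\,\rho\le c(\pi_n+4\eps)\ \text{ for every serial }x.
\]
By Theorem~\ref{thm:serial} with $\bar p=1$ and Observation~\ref{obs}, expected welfare is at most $c(\pi_n+4\eps)+o(1)$, uniformly over GSP mechanisms, and hence over lotteries. A guarantee that holds on every profile also holds on average under this prior. It is therefore at most $(\pi_n+4\eps)/(1-\eps)+o(1)$, and $\eps$ was arbitrary.
\end{proof}

\end{document}
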